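# On the average distortion of $\ell_2^2$ metrics in normed spaces of finite cotype

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric is called $\ell_2^2$, or of negative type, when its square root is Euclidean. Every $n$-point $\ell_2^2$ metric embeds into Hilbert space with distortion $O(\sqrt{\log n})$, and into the real line with average distortion $O(\sqrt{\log n})$. At the other extreme, a normed space without finite cotype contains all finite metrics almost isometrically, so it tells us nothing about this class. One may hope that some space between the two extremes is a much better host for $\ell_2^2$ metrics than Hilbert space.

We show that no such space improves the exponent $1/2$, even on average. For every $n$ we construct an $n$-point $\ell_2^2$ metric whose nonexpanding maps into any normed space $Y$ of finite cotype have average distortion at least $(\log n)^{1/2-o(1)}$. The $o(1)$ term depends only on the cotype exponent and constant of $Y$. The main tool is a criterion under which an $\ell_2^2$ metric can be collapsed onto a Euclidean space at large scales and remain $\ell_2^2$ up to an absolute constant.

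## 1 Introduction

Semidefinite relaxations of cut problems produce finite metrics of a special kind. Much of what is known about these relaxations comes from embedding such metrics into normed spaces.

We recall the terminology. An *$\ell_2^2$ distance* on a set $X$ is a function $\rho(x,y)=|v_x-v_y|^2$, where the $v_x$ are vectors in a Hilbert space. If $\rho$ is also a metric, it is an *$\ell_2^2$ metric*. A map $f$ from $(X,\rho)$ to a normed space is *nonexpanding* if $\|f(x)-f(y)\|\le\rho(x,y)$ for all $x,y$. Its *distortion* is the largest ratio $\rho(x,y)/\|f(x)-f(y)\|$. Its *average distortion* [16], which is never larger, is
$$\sum_{x,y}\rho(x,y)\Big/\sum_{x,y}\|f(x)-f(y)\|.$$

Magen and Moharrami [9] attribute much of the difficulty of $\ell_2^2$ metrics to the lack of a host normed space for the class. They also present a theorem of Goemans, whose proof in effect gives each individual metric a host. The triangle inequality implies $(v_x-v_y)\cdot(v_{x'}-v_{y'})\le\rho(x,y)$. Hence $x\mapsto v_x$ is an isometry for the norm $\|v\|=\max_{x',y'}v\cdot(v_{x'}-v_{y'})$ on the span of the differences. John's theorem then bounds the Euclidean distortion by the square root of the dimension. Magen and Moharrami showed that the dimension cannot be reduced, and asked what happens when distances need only be preserved on average.

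Small dimension is just one way for a norm to be well behaved. We ask whether any nontrivial normed space can serve as a host, even on average. The following standard notion makes "nontrivial" precise.

**Definition 1** *A normed space $Y$ has cotype $q\in[2,\infty)$ with constant $C$ if $\sum_i\|y_i\|^q\le C^q\,\mathbb E\|\sum_i\varepsilon_iy_i\|^q$ for every finite sequence $(y_i)$ in $Y$, where the $\varepsilon_i$ are independent uniform signs. It has finite cotype if this holds for some $q$ and $C$.*

By the Maurey–Pisier theorem [10], a space without finite cotype contains every $\ell_\infty^k$, and so every finite metric, almost isometrically. The spaces of finite cotype include $L_p$ for $1\le p<\infty$ and the space of matrices with the nuclear norm. The bounds that a good host would have to beat are the following.

**Theorem 1 (Arora, Rao and Vazirani [1]; Chang, Naor and Ren [2])** *Every $n$-point $\ell_2^2$ metric embeds into the real line with average distortion $O(\sqrt{\log n})$, and into Hilbert space with distortion $O(\sqrt{\log n})$.*

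The published lower bounds that we know of use special features of the target. Hamming cubes require distortion of order $(\log n)^{1-1/p}$ in spaces of type $p$ [4, 5], but they lie in $\ell_1$. For $\ell_1$, Khot and Vishnoi [7] proved that the distortion is unbounded, and Naor and Young [13] obtained $\Omega(\sqrt{\log n})$. A recent preprint of OpenAI [14] gives $\Omega(\sqrt{\log n}/(\log\log n)^3)$ for average distortion into $\ell_1$, along a sequence of sizes $n$. For a general space of finite cotype, Mendel and Naor [11] obtain a power of $\log n$. Their examples are grids in $\ell_\infty$ rather than $\ell_2^2$ metrics, and their exponent depends on the space (see [12, Question 10]).

We obtain the optimal exponent for all spaces of finite cotype at once, and for average distortion.

**Theorem 2** *For every $n$ there is an $n$-point $\ell_2^2$ metric with the following property. If $Y$ has cotype $q<\infty$ with constant $C$, then every nonexpanding map from this metric into $Y$ has average distortion at least $(\log n)^{1/2-o(1)}$. The $o(1)$ term tends to zero with $n$ at a rate that depends only on $q$ and $C$.*

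Together with Theorem 1 and Dvoretzky's theorem, this gives a dichotomy.

**Corollary 3** *Let $Y$ be an infinite-dimensional normed space. Either every finite metric embeds into $Y$ with distortion arbitrarily close to $1$, or the distortion and the average distortion needed to embed all $n$-point $\ell_2^2$ metrics into $Y$ are both $(\log n)^{1/2+o(1)}$.*

## 2 The construction

Euclidean space $\mathbb R^m$ lies, up to a factor $2$, in a space $\ell_\infty(\Omega)$, which is a quotient of an $\ell_1$ space. Let $E\subset\ell_1$ be the preimage of $\mathbb R^m$. We take a thin neighbourhood of $E$ and truncate the distances along the fibres of $E\to\mathbb R^m$. Averaging the derivative of a Lipschitz map on this space produces a linear map on $\ell_\infty(\Omega)$. Finite cotype forces that map to shrink a typical direction of $\mathbb R^m$ by a factor of order $\sqrt m$. On the other hand, the truncated distance turns out to be $\ell_2^2$ up to an absolute constant.

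This example has far too many points as a function of $m$. We therefore fix $m$ and iterate on tensor powers. Each level multiplies the distortion by about $\sqrt m$, and the logarithm of the size by about $m$. Finally, we glue together reflected copies of the space, which turns the shrinking of special directions into a bound on the average distance.

The closest earlier work is [14]. From it we take the use of faint auxiliary features to carry a first-order correction, the repair of triangle inequalities by exponential kernels, and the gluing of many charts over one Euclidean space. Linearizing a Lipschitz map by averaging goes back to Lindenstrauss [8].

### 2.1 Two tools

We write $|\cdot|$ for Euclidean norms, and $[z]=\sqrt{1+|z|^2}$. Kellogg's inequality [6] says that a polynomial $P$ of degree at most $\Lambda$ satisfies $\sup|\nabla P|\le\Lambda^2\sup|P|$, with both suprema over the unit ball. Iterating it gives
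$$|\text{any coefficient of degree } j \text{ in } P|\le\Lambda^{2j}\sup_{|z|\le1}|P(z)|.\tag{1}$$

The first tool is the collapsing lemma. It is proved in Appendix A.

**Lemma 1** *Let $\Lambda\ge10$, $k\le\Lambda$ and $R>0$, and let $\sigma$ be an $\ell_2^2$ metric on a set $X$. To each $x\in X$ assign an odd polynomial $B_x(z)=\theta_x\cdot z+c_x(z)$ on $\mathbb R^k$ of degree at most $\Lambda$, where $\theta_x\cdot z$ is its linear part. Suppose that for all $x,y$:*

*(i) $|B_x(z)-B_y(z)|\le\sigma(x,y)$ whenever $|z|\le1$;*

*(ii) $|\theta_x|\le Re^\Lambda$, and every coefficient of degree $j$ in $c_x$ has absolute value at most $R\Lambda^{-16j}$.*

*Put $d(x,y)=\min\{\sigma(x,y),\,R+|\theta_x-\theta_y|\}$. Then there is an $\ell_2^2$ metric $\rho$ on $X$ with $d\le\rho\le41d$. Moreover, $d(x,y)\ge|\theta_x-\theta_y|-R$.*

Fix $m\ge2$ and a finite set $\Omega$ of unit vectors in $\mathbb R^m$ whose convex hull contains the ball of radius $1/2$. Define the injection $J:\mathbb R^m\to\ell_\infty(\Omega)$ by $Jy=(y\cdot t)_{t\in\Omega}$. Let $\omega$ be uniform in $m^{-1/2}\{\pm1\}^m$. The second tool is our only use of cotype.

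**Lemma 2** *If $Y$ has cotype $q$ with constant $C$, there is $K=K(q,C)\ge1$ such that every linear map $V:\ell_\infty(\Omega)\to L_q(Y)$ satisfies*
$$(\mathbb E\|VJ\omega\|^q)^{1/q}\le K\|V\|/\sqrt m.$$
*Here $L_q(Y)$ is taken over any finite probability space.*

**Proof:** By Fubini's theorem, $L_q(Y)$ has cotype $q$ with constant $C$. By a theorem of Maurey [3, Theorem 11.14], an operator $V$ from $\ell_\infty(\Omega)$ into such a space has $2q$-summing norm at most $K_0\|V\|$, with $K_0=K_0(q,C)$. Pietsch's domination theorem [3, Theorem 2.12] then gives a probability measure $\mu$ on $\Omega$ with $\|Vw\|\le K_0\|V\|\,\|w\|_{L_{2q}(\mu)}$ for all $w$. Khintchine's inequality gives $(\mathbb E|\omega\cdot t|^{2q})^{1/(2q)}\le\sqrt{2q/m}$ for each $t\in\Omega$, and the claim follows. □

We will prove the following form of Theorem 2.

**Proposition 4** *For every $m\ge2$ there is $h_0(m)$ such that the following holds for all integers $h\ge h_0(m)$ and $n\ge\exp((5m)^h)$. There is an $n$-point $\ell_2^2$ metric whose nonexpanding maps into any space $Y$ of finite cotype have average distortion at least $(\sqrt m/(250K))^h$, where $K$ is as in Lemma 2.*

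From now on, $\Gamma$ denotes a constant that depends only on $m$ and may change from line to line. The integer $h$ is sufficiently large in terms of $m$ alone. Put
$$M=m^h,\qquad\Lambda=e^{h^2},\qquad R_i=\exp\big(-h^3(4m)^{h+1-i}\big)\quad(0\le i\le h+1).$$
Thus $R_{i-1}=R_i^{4m}$ and $\Gamma^h\le\Lambda\le1/R_i$.

### 2.2 Extending functionals

Let $A=\{\pm1\}^\Omega$, and define the surjection $Q:\mathbb R^A\to\ell_\infty(\Omega)$ by $Qe_a=a$. Let $E=Q^{-1}(J\mathbb R^m)$, and let $\vartheta=J^{-1}Q:E\to\mathbb R^m$. Call a family $(r_a)_{a\in A}$ in $\mathbb R^m$ *admissible* if $\sum_ap_ar_a=\vartheta p$ for all $p\in E$. Let $\mathcal S$ be the set of positive semidefinite $m\times m$ matrices of trace at most $1$.

The next lemma is a polynomial version of the fact that Hilbert–Schmidt operators extend to superspaces.

**Lemma 3** *There are a finite set of vectors $\alpha\in\mathbb R^m$ with $|\alpha|\le2\sqrt m$, and polynomials $P_{a,\alpha}(S)$ in the entries of a symmetric matrix $S$, with the following properties. The family $r_a(S)=\sum_\alpha P_{a,\alpha}(S)\alpha$ is admissible for every $S$, and*
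$$\sum_\alpha|P_{a,\alpha}(S)|\sqrt{1+\alpha^TS\alpha}\le3\qquad(a\in A,\ S\in\mathcal S).$$

**Proof:** Fix $S_0\in\mathcal S$, with orthonormal eigenvectors $u_1,\dots,u_m$. By the choice of $\Omega$, there are $\mu_k\in\mathbb R^\Omega$ with $\|\mu_k\|_1\le2$ and $\mu_k\cdot Jy=u_k\cdot y$ for all $y$. Put $r_a=\sum_k(\mu_k\cdot a)u_k$. For $p\in E$ we have
$$\sum_ap_ar_a=\sum_k(\mu_k\cdot Qp)u_k=\vartheta p,$$
so this family is admissible. Also $|r_a|\le2\sqrt m$ and $r_a^TS_0r_a\le4$. Hence $r_a^TSr_a<5$ for all $a$ and all $S$ near $S_0$.

Cover $\mathcal S$ by finitely many such neighbourhoods, with families $r^{(l)}$, and take a subordinate continuous partition of unity $(\chi_l)$. Let $\alpha$ range over all the vectors $r_a^{(l)}$, and put $\tilde P_{a,\alpha}=\sum_{l:\,r_a^{(l)}=\alpha}\chi_l$. These continuous functions satisfy the required inequality with $\sqrt6$ in place of $3$. The array $\tilde P(S)$ always lies in the affine space of arrays that give admissible families. Approximating its coordinates in that affine space by polynomials, uniformly on $\mathcal S$, proves the lemma. □

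Let $H_0=\mathbb R$ and $H_i=\mathbb R^m\otimes H_{i-1}$. We view $z\in H_i$ as an $m\times m^{i-1}$ matrix, so that $z^T\alpha\in H_{i-1}$.

For $T\ge1$, put $N=\lceil1+T^2\rceil$ and
$$S_T(z)=\frac{1-(1-[z]^2/N)^N}{[z]^2}\,zz^T.$$
This is an even polynomial in $z$ of degree at most $6T^2$. When $|z|\le T$, the numerator lies in $[1/2,1]$. In that case $S_T(z)\in\mathcal S$ and $[z^T\alpha]^2\le2[z]^2(1+\alpha^TS_T(z)\alpha)$. Lemma 3 therefore gives
$$\sum_\alpha|P_{a,\alpha}(S_T(z))|\,[z^T\alpha]\le3\sqrt2\,[z]\qquad(|z|\le T).\tag{2}$$

### 2.3 The metric

Choose a linear right inverse $s:\mathbb R^m\to E$ of $\vartheta$. The map $p\mapsto\sum_ap_ar_a(0)$ extends $\vartheta$ to $\mathbb R^A$. Its kernel contains $E_0=\ker Q$, and we let $E_1$ be a complement of $E_0$ in this kernel. Then $\mathbb R^A=s(\mathbb R^m)\oplus E_0\oplus E_1$. Tensoring with $H_{i-1}$, we write each $p\in H_{i-1}^A$ uniquely as
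$$p=s\theta+p^0+p^1,\qquad\theta\in H_i,\quad p^0\in E_0\otimes H_{i-1},\quad p^1\in E_1\otimes H_{i-1}.$$
The three components are linear functions of $p$ of norm at most $\Gamma$.

Let $\mathcal V_0=\mathbb R$ and $\mathcal V_i=\mathcal V_{i-1}^A$. We define linear maps $\pi_i:\mathcal V_i\to H_i$ and $s_i:H_i\to\mathcal V_i$ with $\pi_is_i=I$, starting from $\pi_0=s_0=I$. For $x\in\mathcal V_i$, put $p(x)=(\pi_{i-1}x_a)_a$, and let $\pi_ix$ be the $\theta$ component of $p(x)$. Let $s_i\theta$ be obtained by applying $s_{i-1}$ to each coordinate of $s\theta$.

Put $L_i=(\|s\|+2)^{h-i}M$. For $1\le i\le h$ define the tube
$$\mathcal T_i=\{p\in H_{i-1}^A:\ |\theta|\le L_i,\ |p^0|\le1,\ |p^1|\le R_i^2\}.$$
Our sets are
$$X_0=[-L_0,L_0],\qquad X_i=\{x\in X_{i-1}^A:\ p(x)\in\mathcal T_i\}.$$
Every $p\in\mathcal T_i$ has $|p|\le L_{i-1}$. By induction, $s_i\theta\in X_i$ whenever $|\theta|\le L_i$.

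To apply Lemma 1, we attach polynomials on $H_i$ to each $x\in X_i$. For $T\ge1$, let
$$B_x^{0,T}(z)=xz,\qquad B_x^{i,T}(z)=\sum_{a,\alpha}P_{a,\alpha}(S_T(z))\,B_{x_a}^{i-1,\,2\sqrt mT}(z^T\alpha).$$
By induction, $B_x^{i,T}$ is odd and has linear part $z\cdot\pi_ix$. Write $c_x^{i,T}$ for the remainder.

**Lemma 4** *Let $1\le i\le h$, $x\in X_i$ and $1\le T\le(2\sqrt m)^{h-i}$. Then $|c_x^{i,T}(z)|\le R_i/2$ for $|z|\le T$. Moreover, $c_x^{i,1}$ has degree at most $\Lambda$, and its coefficients of degree $t$ have absolute value at most $R_i\Lambda^{-16t}$.*

**Proof:** Let $p=p(x)$. Admissibility gives $\sum_ar_a(S)\otimes(s\theta+p^0)_a=\theta$ for every $S$. Hence
$$c_x^{i,T}(z)=z\cdot\sum_ar_a(S_T(z))\otimes p^1_a+\sum_{a,\alpha}P_{a,\alpha}(S_T(z))\,c_{x_a}^{i-1,\,2\sqrt mT}(z^T\alpha).$$
Unrolling this identity writes $c_x^{i,T}=c_1+\dots+c_i$, where $c_j$ collects the terms that contain a component $p^1$ of level $j$.

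A step with radius $T'$ adds at most $\Gamma T'^2$ to the degree, and the next step has squared radius $4mT'^2$. So $c_j$ has degree at most $\Gamma T^2(4m)^{i-j}$. For $|z|\le T$, every $P_{a,\alpha}$ is evaluated in $\mathcal S$, where $\sum_{a,\alpha}|P_{a,\alpha}|\le3|A|$. So $|c_j(z)|\le\Gamma^hR_j^2$. This gives the first claim and the degree bound.

Now let $T=1$. By (1), a coefficient of degree $t$ in $c_j$ is at most $\Lambda^{2t}\Gamma^hR_j^2$ in absolute value. It vanishes unless $t\le\Gamma(4m)^{h-j}$. For such $t$, the definition of $R_j$ gives $h\Gamma^h\Lambda^{18t}\le1/R_j$. The coefficient is therefore at most $R_j\Lambda^{-16t}/h$. Summing over $j\le i$ finishes the proof. □

**Lemma 5** *There are $\ell_2^2$ metrics $\rho_i$ on $X_i$, with $\rho_0(x,y)=|x-y|$, such that for $1\le i\le h$,*
$$\rho_i(x,y)\le41\min\Big\{6\sum_a\rho_{i-1}(x_a,y_a),\ R_i+|\pi_ix-\pi_iy|\Big\}.\tag{3}$$
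*Moreover, for $0\le i\le h$, $1\le T\le(2\sqrt m)^{h-i}$ and $|z|\le T$,*
$$|B_x^{i,T}(z)-B_y^{i,T}(z)|\le[z]\,\rho_i(x,y).\tag{4}$$

**Proof:** The case $i=0$ is clear. Given $\rho_{i-1}$, the function $\sigma(x,y)=6\sum_a\rho_{i-1}(x_a,y_a)$ is an $\ell_2^2$ metric on $X_i$. By (2) and induction, the left side of (4) is at most $[z]\sigma(x,y)/\sqrt2$.

So the polynomials $B_x^{i,1}$ satisfy condition (i) of Lemma 1. They satisfy (ii) with $R=R_i$, by Lemma 4 and the bound $\log(L_i/R_i)\le\Lambda$. Let $\rho_i$ be the resulting metric. It satisfies (3).

By Lemma 4, the left side of (4) is also at most $[z](R_i+|\pi_ix-\pi_iy|)$. It is therefore at most $[z]d(x,y)\le[z]\rho_i(x,y)$, with $d$ as in Lemma 1. □

We now glue the reflected copies. Let $\mathcal D$ be the set of diagonal sign matrices on $H_h=\mathbb R^M$. On $\mathcal D\times X_h$ take the $\ell_2^2$ metric and the polynomials
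$$\sigma\big((D,x),(D',y)\big)=2\rho_h(x,y)+Z\mathbf 1_{D\ne D'},\qquad B_{(D,x)}(z)=B_x^{h,1}(Dz).$$
Condition (i) holds within a copy by (4). It holds between copies if the constant $Z$ is large enough, since the polynomials are uniformly bounded on the unit ball. Condition (ii) holds with $R=R_{h+1}$ by Lemma 4. Lemma 1 gives an $\ell_2^2$ metric $\rho$ with
$$|D\pi_hx-D'\pi_hy|-R_{h+1}\le\rho\big((D,x),(D',y)\big)\le41\big(R_{h+1}+|D\pi_hx-D'\pi_hy|\big),\tag{5}$$
$$\rho\big((D,x),(D,y)\big)\le82\rho_h(x,y).\tag{6}$$

### 2.4 A finite subset

To keep the number of points small, we refine only one of the coordinates $x_a$ at a time. Let $G_i$ be the set of points of $(R_i/M)\mathbb Z^{m^i}$ of norm at most $L_i$. Put $N_0=G_0$ and
$$N_i=\{x\in X_i:\ \text{for some } a,\ x_a\in N_{i-1}\text{ and } x_b\in s_{i-1}(G_{i-1})\text{ for all } b\ne a\}.$$
The finest grids occur in the lowest dimensions, so
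$$\log|G_i|\le2m^i\log(1/R_i)\le2h^3(4m)^{h+1}.$$
Since $|N_i|\le|A|\,|N_{i-1}|\,|G_{i-1}|^{|A|}$, the set $\mathcal N=\mathcal D\times N_h$ satisfies
$$\log(M|\mathcal N|)\le\Gamma h^4(4m)^h\le(5m)^h.\tag{7}$$

We also need rounding maps. For $\theta\in H_i$ with $|\theta|\le L_i/2$, let $\bar\theta$ be a nearest point of $G_i$, with ties broken in a fixed order. Then $|\bar\theta-\theta|\le R_i$.

Let $p=s\theta+p^0+p^1\in\frac12\mathcal T_i$ and $a\in A$, and let $y\in N_{i-1}$ satisfy $|\pi_{i-1}y-p_a|\le R_{i-1}$. Define $x=x(p,a,y)$ by $x_a=y$ and $x_b=s_{i-1}\bar p_b$ for $b\ne a$. Then $|p(x)-p|\le\Gamma R_{i-1}$, which is much smaller than $R_i^2$. Hence
$$x(p,a,y)\in N_i\qquad\text{and}\qquad|\pi_ix(p,a,y)-\theta|\le\Gamma R_{i-1}\le R_i/2.\tag{8}$$
Fix $a_0\in A$, and define recursively
$$\xi_0(\theta)=\bar\theta,\qquad\xi_i^a(p)=x\big(p,a,\xi_{i-1}(p_a)\big),\qquad\xi_i(\theta)=\xi_i^{a_0}(s\theta).$$
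Thus $\xi_i$ is a Borel map from the ball $|\theta|\le L_i/2$ to $N_i$, and $|\pi_i\xi_i(\theta)-\theta|\le R_i$.

### 2.5 Product directions are shrunk

Fix $Y$, $q$ and $K$ as in Lemma 2. We may assume $K\le\sqrt m$, since otherwise Proposition 4 asserts nothing. Put $\gamma=247K/\sqrt m$. Define random unit vectors $u_i\in H_i$ by $u_0=1$ and $u_i=\omega\otimes u_{i-1}$, with an independent copy of $\omega$ at each step. We write $\|\cdot\|_q$ for the $L_q$ norm of a random vector in $Y$.

A ball of radius $t$ in $\mathbb R^k$ supports a smooth probability density $\psi$ with $\int|\nabla\psi|\le2k/t$. To obtain one, mollify the uniform density on the ball of radius $t/2$.

**Lemma 6** *Let $0\le i\le h$, and let $\varphi\ge0$ be a smooth function on $H_i$ supported in $|\theta|\le L_i/2$. Let $f$ be a map into $Y$, defined on $\{x\in N_i:\operatorname{dist}(\pi_ix,\operatorname{supp}\varphi)\le R_i\}$ and nonexpanding for $\rho_i$. Then*
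$$\Big\|\int f(\xi_i(\theta))\,\partial_{u_i}\varphi(\theta)\,d\theta\Big\|_q\le\gamma^i\int\varphi+83R_i\int|\nabla\varphi|.$$

**Proof:** For $i=0$, extend $f$ to a piecewise linear nonexpanding map on $\mathbb R$. It differs from $f\circ\xi_0$ by at most $R_0$ on the support of $\varphi$. Integration by parts gives the claim.

Let $i\ge1$. Put $\chi(p)=\varphi(\theta)\psi_0(p^0)\psi_1(p^1)$, where $\psi_0$ and $\psi_1$ are densities as above on balls of radii $1/2$ and $R_i^2/2$. Normalize Lebesgue measure so that $dp=d\theta\,dp^0dp^1$. Then $\chi$ is supported in $\frac12\mathcal T_i$, and
$$\int\chi=\int\varphi,\qquad\int|\nabla\chi|\le\Gamma\int|\nabla\varphi|+\frac{\Gamma M}{R_i^2}\int\varphi.\tag{9}$$
By (8), the functions $g_a=f\circ\xi_i^a$ are defined on the support of $\chi$. Put $g=g_{a_0}$. On this support,
$$\|g_a(p)-g(p)\|\le\Gamma R_{i-1},\qquad\|g(p)-f(\xi_i(\theta))\|\le82R_i.\tag{10}$$
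For the first bound, corresponding coordinates of $\xi_i^a(p)$ and $\xi_i^{a_0}(p)$ have $\pi_{i-1}$-images within $2R_{i-1}$. They are therefore at $\rho_{i-1}$-distance at most $123R_{i-1}$, and the first term in (3) applies. The second bound follows from (8) and the second term in (3).

Define a linear map $V:\mathbb R^A\to L_q(Y)$, over the probability space of $u_{i-1}$, by
$$Ve=\int g(p)\,\partial_{e\otimes u_{i-1}}\chi(p)\,dp.$$
We estimate it on three kinds of vectors.

*Basis vectors.* Fix $a$ and the coordinates $p_b$ for $b\ne a$, and regard $\chi$ as a function of $p_a$. It is supported in $|p_a|\le L_{i-1}/2$. The point $x(p,a,y)$ does not depend on $p_a$. By (8), the map $y\mapsto f(x(p,a,y))$ is defined on the set required by the induction hypothesis. By (3), it is $246$-Lipschitz. Apply the induction hypothesis, integrate over the other coordinates, and replace $g_a$ by $g$ using (10). This gives
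$$\|Ve_a\|\le246\gamma^{i-1}\int\varphi+\Gamma R_{i-1}\int|\nabla\chi|.\tag{11}$$

*Vectors $e\in E_0$.* The derivative falls on $\psi_0$, so the integral vanishes if $g(p)$ is replaced by $f(\xi_i(\theta))$. By (10),
$$\|Ve\|\le\Gamma MR_i\,|e|\int\varphi.\tag{12}$$

*Vectors $s\omega$.* The derivative falls on $\varphi$, so (10) gives
$$\Big\|Vs\omega-\int f(\xi_i(\theta))\,\partial_{\omega\otimes u_{i-1}}\varphi(\theta)\,d\theta\Big\|\le82R_i\int|\nabla\varphi|.\tag{13}$$

Since $Qs=J$, there is a linear right inverse $Q^+$ of $Q$ with $Q^+J=s$. The extreme points of the unit ball of $\ell_\infty(\Omega)$ are the vectors $a\in A$, and $Q^+a-e_a\in E_0$. Using (9), (11), (12) and $R_{i-1}\le R_i^3$, we obtain
$$\|VQ^+\|\le\big(246\gamma^{i-1}+\Gamma MR_i\big)\int\varphi+\Gamma R_{i-1}\int|\nabla\varphi|\le247\gamma^{i-1}\int\varphi+R_i\int|\nabla\varphi|.$$
The last step uses $\Gamma MR_i\le M^{-1/2}\le\gamma^{i-1}$.

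Apply Lemma 2 to $VQ^+$. Since $VQ^+J\omega=Vs\omega$ and $K\le\sqrt m$, it gives
$$(\mathbb E\|Vs\omega\|^q)^{1/q}\le\gamma^i\int\varphi+R_i\int|\nabla\varphi|.$$
Adding (13) completes the induction. □

### 2.6 The average distance

In this subsection, the constants in $O(\cdot)$ are absolute. Note that $\gamma^h\sqrt M\ge1$.

**Proof of Proposition 4:** Let $f:(\mathcal N,\rho)\to Y$ be nonexpanding. For $|\theta|\le M/2$ and $D\in\mathcal D$, put
$$x_D(\theta)=(D,\xi_h(D\theta)),\qquad g_D=f\circ x_D.$$
By (5),
$$\|g_D(\theta)-g_{D'}(\theta')\|\le41(3R_{h+1}+|\theta-\theta'|).\tag{14}$$
Let $\psi$ be a smooth probability density on the unit ball of $\mathbb R^M$ with $\int|\nabla\psi|\le2M$. The function $F=g_I*\psi$ is smooth near the cube $[-1,1]^M$. By (14), $\|F-g_I\|=O(1)$ on the cube.

Fix $\theta$ in the cube and $D\in\mathcal D$. By (6), Lemma 6 applies to $f(D,\cdot)/82$ and $\varphi(t)=\psi(\theta-Dt)$. It bounds the derivative $\partial_{Du_h}(g_D*\psi)(\theta)$. Replacing $g_D$ by $g_I$ through (14), we get
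$$\mathbb E\|\partial_{Du_h}F(\theta)\|\le82\gamma^h+O(MR_{h+1})=O(\gamma^h).$$
When $D$ is uniform, $\sqrt M\,Du_h$ is a uniform sign vector $\varepsilon$. Therefore
$$\mathbb E_\varepsilon\Big\|\sum_{c=1}^M\varepsilon_c\,\partial_cF(\theta)\Big\|=O(\gamma^h\sqrt M)\qquad(\theta\in[-1,1]^M).\tag{15}$$

We integrate (15) by a variant of the rotation argument of Maurey and Pisier [15]. Let $\zeta$ be uniform in $(\mathbb R/2\pi\mathbb Z)^M$, and let $\eta$ be independent and uniform in $[-\pi,\pi]^M$. Put $\theta_t=\cos(\zeta+t\eta)$, coordinatewise. Then $\theta_0$ and $\theta_1$ are independent and have the same law. For each $t$, the point $\zeta+t\eta$ is independent of $\eta$, and
$$\frac d{dt}F(\theta_t)=-\sum_c\eta_c\sin(\zeta_c+t\eta_c)\,\partial_cF(\theta_t).$$
Condition on $\zeta+t\eta$ and on the numbers $|\eta_c|$. The coefficients in this sum are then independent signs times fixed numbers in $[-\pi,\pi]$. By convexity, the expected norm of the sum is at most $\pi$ times the left side of (15). Integrating over $t\in[0,1]$ gives
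$$\mathbb E\|f(x_I(\theta_0))-f(x_I(\theta_1))\|=O(\gamma^h\sqrt M).\tag{16}$$

On the other hand, $\mathbb E|\theta_0-\theta_1|^2=M$ and $|\theta_0-\theta_1|\le2\sqrt M$. So (5) gives
$$\mathbb E\,\rho(x_I(\theta_0),x_I(\theta_1))\ge\sqrt M/2-1.\tag{17}$$

It remains to pass to a uniform measure. Let $\mu$ be the law of $x_I(\theta_0)$. By (7), $n\ge M|\mathcal N|$. Replace each $x\in\mathcal N$ by at least $1+\lfloor(n-|\mathcal N|)\mu(x)\rfloor$ copies, using $n$ copies in all. Add $\delta$ to the distance between any two distinct copies, where $0<\delta\le1$ is at most the least distance in $\mathcal N$. The result is an $n$-point $\ell_2^2$ metric that does not depend on $Y$. Its diameter is $O(M)$ by (5).

A nonexpanding map on this space gives a $2$-Lipschitz map on $\mathcal N$, by choosing one copy of each point. It sends copies of the same point within distance $1$ of each other. The law of a uniformly random copy, projected to $\mathcal N$, dominates $(1-1/M)\mu$.

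By (16), the average distance in the image is therefore $O(\gamma^h\sqrt M)$. By (17), the average distance in the space is $\Omega(\sqrt M)$. So the average distortion is $\Omega(\gamma^{-h})$. For large $h$ this is at least $(\sqrt m/(250K))^h$. □

**Proof of Theorem 2:** Let $m=m(n)$ tend to infinity so slowly that $h=\lfloor\log\log n/\log(5m)\rfloor$ is at least $\max\{h_0(m),m\}$. Proposition 4 applies, and $\log n\le(5m)^{h+1}$. Once $\sqrt m\ge250K$, the average distortion is at least $(\log n)^\beta$, where
$$\beta=\frac h{h+1}\cdot\frac{\log(\sqrt m/(250K))}{\log(5m)}.$$
This tends to $1/2$ at a rate that depends only on $K$. □

## 3 Discussion

Up to a factor $(\log n)^{o(1)}$, no normed space of finite cotype is a better host for the class of $\ell_2^2$ metrics than Hilbert space. For average distortion, none is better than the real line. In particular, the norms behind Goemans's theorem have no common cotype bound, and changing the metrics by a factor $(\log n)^{1/2-\epsilon}$ cannot give them one.

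Theorem 2 also holds for the class $\mathrm{NEG}_{\mathrm{sym}}$ of [9], in which the vectors together with their negatives span no obtuse angle. Let $R$ be the diameter, and replace $\rho$ by $R(1-e^{-\rho/R})$. This changes distances by a factor of at most $2$. The new metric is represented by vectors of equal length with positive inner products $\frac R2e^{-\rho/R}$, and positivity gives the additional inequalities.

We have determined the exponent, but not the exact order. The proof loses a constant factor at every level, and Lemma 3 uses compactness, so the $o(1)$ term is not explicit. For the particular target $\ell_1$, the bounds of [13, 14] are more precise. We do not know whether every space of finite cotype requires average distortion $\Omega(\sqrt{\log n})$ for some $n$-point $\ell_2^2$ metric.

## References

[1] S. Arora, S. Rao and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 56(2), 2009.

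[2] A. Chang, A. Naor and K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931.

[3] J. Diestel, H. Jarchow and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

[4] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 8, 1969.

[5] P. Ivanisvili, R. van Handel and A. Volberg. Rademacher type and Enflo type coincide. *Ann. of Math.*, 192, 2020.

[6] O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.*, 27, 1928.

[7] S. Khot and N. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. *J. ACM*, 62(1), 2015.

[8] J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Math. J.*, 11, 1964.

[9] A. Magen and M. Moharrami. On the nonexistence of dimension reduction for $\ell_2^2$ metrics. In *CCCG*, 2008.

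[10] B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 58, 1976.

[11] M. Mendel and A. Naor. Metric cotype. *Ann. of Math.*, 168, 2008.

[12] A. Naor. Metric dimension reduction: a snapshot of the Ribe program. In *Proc. ICM*, 2018. arXiv:1809.02376.

[13] A. Naor and R. Young. Vertical perimeter versus horizontal perimeter. *Ann. of Math.*, 188, 2018.

[14] OpenAI. Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, github.com/openai/math, September 2026.

[15] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[16] Yu. Rabinovich. On average distortion of embedding metrics into the line. *Discrete Comput. Geom.*, 39, 2008.

[17] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44, 1938.

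## Appendix

### A The collapsing lemma

Let $\sigma$ be an $\ell_2^2$ metric on $X$. For points $x,y,w$ and a symmetric function $\kappa$, write
$$a=\sigma(x,y),\qquad b=\sigma(y,w),\qquad\Delta\kappa=\kappa(x,w)-\kappa(x,y)-\kappa(y,w).$$
For $t>0$, put $\sigma_t=t(1-e^{-\sigma/t})$. By Schoenberg's theorem [17], this is an $\ell_2^2$ distance. It lies between $\frac12\min\{\sigma,t\}$ and $\min\{\sigma,t\}$. It satisfies the triangle inequality with room to spare:
$$\Delta\sigma_t\le-t(1-e^{-a/t})(1-e^{-b/t})\le-\frac{\min\{a,t\}\min\{b,t\}}{4t}.\tag{18}$$

The first step shows that certain indefinite terms can be added to an $\ell_2^2$ distance at little cost.

**Lemma 7** *Let $0<\epsilon\le1$. Let $U,V$ map $X$ into a Hilbert space, with $|U_x-U_y|\le C\min\{\sigma(x,y),\epsilon\}$ and $|V_x-V_y|\le C\min\{\sigma(x,y),1\}$. There is a symmetric function $\mu$ satisfying the triangle inequality and $0\le\mu\le9C^2\sqrt\epsilon\min\{\sigma,1\}$, such that $\mu(x,y)+(U_x-U_y)\cdot(V_x-V_y)$ is an $\ell_2^2$ distance.*

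**Proof:** Put
$$\mu=\frac1{2\sqrt\epsilon}\big(|U_x-U_y|^2+8C^2\epsilon\,\sigma_\epsilon\big)+\frac{\sqrt\epsilon}2\big(|V_x-V_y|^2+8C^2\sigma_1\big).$$
The size bound is immediate. Applying $\Delta$ to $|U_x-U_y|^2$ gives $2(U_x-U_y)\cdot(U_y-U_w)$, which is at most $2C^2\min\{a,\epsilon\}\min\{b,\epsilon\}$. By (18), the first bracket satisfies the triangle inequality. The second does so in the same way. Finally, the sum in the statement equals
$$\tfrac12\big|\epsilon^{-1/4}(U_x-U_y)+\epsilon^{1/4}(V_x-V_y)\big|^2+4C^2\sqrt\epsilon\,(\sigma_\epsilon+\sigma_1).\qquad\square$$

Let $\nu(z)=z/[z]$. This is the gradient of the convex function $[z]$. It is $1$-Lipschitz and takes values in the unit ball.

**Lemma 8** *Let $\Lambda\ge10$, and let $\tau$ be a monomial of degree $j\ge1$ on $\mathbb R^k$. There are maps $\Phi,\Psi$ from the ball $|\theta|\le e^\Lambda$ to a Hilbert space, both bounded by $\Lambda^j$ and $\Lambda^j$-Lipschitz, with $\tau(\nu(\theta-\theta'))=\Phi(\theta)\cdot\Psi(\theta')$.*

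**Proof:** Let $t\in\mathbb R$ and $g\in\mathbb R^k$ be independent standard Gaussians. For each coordinate $c$, Gaussian integration by parts gives
$$\mathbb E\,\frac{g_c\sin(t\,g\cdot z)}t=z_c\,\mathbb E\,e^{-t^2|z|^2/2}=\nu_c(z).$$
Put $\lambda=\min\{1/|t|,e^\Lambda\}$. Then $\mathbb E\lambda\le0.8(1+\Lambda)+1\le\Lambda$. Consider the $L_2$-valued maps
$$F(\theta)=\frac{\sin(t\,g\cdot\theta)}{t\sqrt\lambda},\qquad G(\theta)=\sqrt\lambda\,g_c\cos(t\,g\cdot\theta).$$
They satisfy $\nu_c(\theta-\theta')=F(\theta)\cdot G(\theta')-G(\theta)\cdot F(\theta')$.

Since $\mathbb E_g\sin^2(t\,g\cdot\theta)/t^2\le\lambda^2$, both maps have squared norm at most $\mathbb E\lambda$. Their squared Lipschitz constants are at most $\mathbb E\lambda^{-1}\le2$ and $3\,\mathbb E(\lambda t^2)\le3$, respectively. So the maps $(F,G)$ and $(G,-F)$ represent $\nu_c$, with norms and Lipschitz constants at most $\Lambda/2$.

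For a monomial of degree $j$, take tensor products of $j$ such maps. Their norms and Lipschitz constants are at most $j(\Lambda/2)^j\le\Lambda^j$. □

**Proof of Lemma 1:** Dividing $\sigma$ and the polynomials by $R$, we may assume $R=1$. Put $\delta=\Lambda^{-4}$ and $r=\Lambda^{-6}$.

There are at most $\Lambda^j$ monomials of degree $j$, and $c_x$ has only odd degrees $j\ge3$. So (ii) gives $|c_x|\le r$ and $|\nabla c_x|\le r$ on the unit ball. Condition (i) and Kellogg's inequality give
$$|\theta_x-\theta_y|\le\min\{\Lambda^2a,\ a+2r\},\qquad|\nabla(c_x-c_y)|\le2\Lambda^2a\ \text{ on the unit ball}.\tag{19}$$
In particular, $d(x,y)\ge|\theta_x-\theta_y|-1$.

Write $u=\theta_x-\theta_y$, and define the symmetric functions
$$\kappa_0(x,y)=[u]-1,\qquad\kappa_1(x,y)=(c_x-c_y)(\nu(u)).$$
The first is an $\ell_2^2$ distance, because
$$[u]-1=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t|u|^2})\,e^{-t}t^{-3/2}\,dt.$$

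If $a\le\delta$, then $|u|^2\le a$ by (19). Since $\kappa_1=(B_x-B_y)(\nu(u))-u\cdot\nu(u)$, we then have $|\kappa_1|\le2a$. If $a>\delta$, then $|u|\le2a$ and $|\kappa_1|\le2r$. As $\kappa_0\le\min\{|u|,|u|^2\}$, in both cases
$$\kappa_0(x,y)\le\min\{2a,|u|\},\qquad|\kappa_1(x,y)|\le2\min\{a,\delta\}.\tag{20}$$

*The triangle inequality.* We claim that
$$\Delta(\kappa_0+\kappa_1)\le4\min\{a,1\}\min\{b,1\}+\frac5\delta\min\{a,\delta\}\min\{b,\delta\}.\tag{21}$$
By symmetry, assume $a\le b$. Put $v=\theta_y-\theta_w$ and $z=\nu(u+v)$.

We have $\Delta\kappa_0=[u+v]-[u]-[v]+1$. This is at most $|u||v|$, because $\nu$ is $1$-Lipschitz. It is at most $\min\{|v|,1\}$, because $[u+v]\le[u]+|v|$. The same holds with $u$ and $v$ exchanged. Hence
$$\Delta\kappa_0\le\min\{|u|,1\}\min\{|v|,1\}.$$
Also $\Delta\kappa_1=I_1+I_2$, where
$$I_1=(c_x-c_y)(z)-(c_x-c_y)(\nu(u)),\qquad I_2=(c_y-c_w)(z)-(c_y-c_w)(\nu(v)).$$
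Note that $|z-\nu(u)|\le|v|$ and $|z-\nu(v)|\le|u|$. There are three cases.

1. Suppose $b\le\delta$. By (19), $\Delta\kappa_0\le\Lambda^4ab$ and $I_1,I_2\le2\Lambda^4ab$. The total is at most $5ab/\delta$.

2. Suppose $a\le\delta<b$. Convexity gives $\Delta\kappa_0\le[u+v]-[v]\le u\cdot z$. By (i) and (20),
$$\Delta\kappa_0+I_1\le(B_x-B_y)(z)-\kappa_1(x,y)\le3a.$$
Also $I_2\le2r|u|\le a$. The total is at most $4a$.

3. Suppose $a>\delta$. Then $|u|\le2a$, $|v|\le2b$ and $I_1+I_2\le8r\le\delta$.

This proves (21). By (18), the function $\kappa_0+\kappa_1+16\sigma_1+20\sigma_\delta$ satisfies the triangle inequality.

*The Hilbert space representation.* Let $\tau$ be a monomial of odd degree $j$, with $3\le j\le\Lambda$. Let $c_{x,\tau}$ be its coefficient in $c_x$, and take $\Phi,\Psi$ from Lemma 8. Put $U_x=-c_{x,\tau}\Phi(\theta_x)$ and $V_x=\Psi(\theta_x)$. Since $\tau\circ\nu$ is odd,
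$$(U_x-U_y)\cdot(V_x-V_y)=(c_{x,\tau}-c_{y,\tau})\,\tau(\nu(u)).$$
These terms sum over $\tau$ to $\kappa_1(x,y)$.

By (1) and (i), $|c_{x,\tau}-c_{y,\tau}|\le\Lambda^{2j}a$. Together with (ii) and (19), this shows that Lemma 7 applies with $C=2\Lambda^{3j}$ and $\epsilon=\Lambda^{-16j}$. Let $\mu$ be the sum over $\tau$ of the resulting functions. Then $\mu$ satisfies the triangle inequality, $\mu+\kappa_1$ is an $\ell_2^2$ distance, and
$$0\le\mu\le\sum_{j\ge3}\Lambda^j\cdot36\Lambda^{6j}\Lambda^{-8j}\min\{\sigma,1\}\le\min\{\sigma,1\}.$$

It follows that
$$\rho=\kappa_0+\kappa_1+\mu+16\sigma_1+20\sigma_\delta$$
is an $\ell_2^2$ distance and satisfies the triangle inequality. By (20),
$$\kappa_0+8\min\{a,1\}\le\rho(x,y)\le\min\{2a,|u|\}+39\min\{a,1\}.$$
The right side is at most $41\min\{a,1+|u|\}$. The left side is at least $a$ when $a\le1$, and at least $1+|u|$ when $a>1$. Hence $d\le\rho\le41d$. □
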